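\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\title{Inconsistency of ANCOVA in trials using minimisation with unequal allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\etal}{\textit{et al }}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\anc}{\hat{\Delta}^{ancova}}
\newcommand{\ub}{\underline{\beta}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Under simple randomisation the ANCOVA estimator of the average treatment effect is consistent whether or not the linear model holds. Bartlett showed that unequal allocation then invalidates the model based standard error, which can be replaced by the sandwich. We extend his two theorems to Pocock--Simon minimisation, and prove that there unequal allocation invalidates the estimator itself. For every unequal ratio, any two or more factors and any factor weights, ANCOVA adjusting for the factors is inconsistent whenever a certain weighted sum of the two mean outcome functions contains an interaction between them. This holds for almost all stratum prevalences and all but isolated values of the probability of minimising, including all small positive values. No other choice of covariates restores robustness. With any number of arms, and with the same exceptions, ANCOVA under minimisation is consistent under arbitrary misspecification if and only if allocation is equal.
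\end{abstract}

\section{Introduction}
With simple randomisation, ANCOVA estimates the average treatment effect consistently under arbitrary misspecification \cite{yang}, and with 1:1 allocation its model based standard error is valid too \cite{wang2019}. Bartlett \cite{bartlett} found the asymptotic variance and the limit of the model based variance estimator for a general allocation probability $\pi$. The two usually differ when $\pi\neq1/2$, so he recommended the sandwich estimator. He left open what happens when randomisation is not simple. Stratified randomisation is now well understood \cite{ma2022,wang2023}, and Markov chain methods have given a limit theory for the minimisation method of Pocock \& Simon \cite{pocock} with equal allocation \cite{ma2015,hu2023,zhang2023}. Results intended to cover minimisation with a general ratio take as a hypothesis that the proportion treated in every stratum converges to its target \cite{ye2022,ye2023,gu}.

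There is reason to doubt this hypothesis. Liu \etal \cite{liu} discovered that with unequal allocation, balancing continuous covariates can leave other covariates with a systematic imbalance, which they called the shift problem. Fang \& Ma \cite[Appendix B]{fang} observed a shift in simulations of minimisation with two discrete factors, and several modified designs have been proposed to avoid it \cite{fang,zhang2026,tao}. For minimisation itself the evidence we know of is numerical. It does not say which ratios and designs are affected, or which departures from the linear model lead to bias.

In this article we extend Bartlett's two theorems to minimisation, and use the extension to determine when ANCOVA is consistent. The extension relies on the established Markov chain approach. The main new results, Theorems 3 and 4, show that every unequal ratio is affected, with any number of arms. For two arms they give necessary and sufficient conditions on the outcome distribution.

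\section{ANCOVA under minimisation with unequal allocation}
Patients have i.i.d.\ values of $(Z,\mathbf W,Y(0),Y(1))$. Here $Z=(Z^1,\dots,Z^m)$ lists the minimisation factors, each with a finite number of levels, at least two. We call a value $z$ of $Z$ a stratum, and assume that every prevalence $p_z=P(Z=z)$ is positive. The $k\times1$ covariate vector $\mathbf W$ is bounded with non-singular covariance matrix. It may be empty, and may include functions of $Z$. The potential outcomes have finite variance, and we observe $Y=Y(A)$, where $A\in\{0,1\}$ is the allocated arm. We write
\[
\mu_a(z)=E\{Y(a)|Z=z\},\qquad \Delta(z)=\mu_1(z)-\mu_0(z),\qquad \Delta=E\{\Delta(Z)\}.
\]
A function of $z$ is \emph{additive} if it has the form $\sum_j f_j(z^j)$.

Fix positive weights $w_j$ summing to one. The imbalance at level $l$ of factor $j$, and the score of patient $n$, are
\[
D_n(j,l)=\sum_{i\le n}(A_i-\pi)1\{Z_i^j=l\},\qquad s_n=\sum_j w_jD_{n-1}(j,Z_n^j).
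\]
Given the earlier allocations and all patients' covariates and potential outcomes, $A_n=1$ with probability
\begin{equation}
(1-\gamma)\pi+\gamma\,\ell(s_n).\label{rule}
\end{equation}
Here $0\le\gamma<1$, and $\ell:\mathbb R\to[0,1]$ is any function with limits $\ell(-\infty)>\pi>\ell(\infty)$. The \emph{standard rule} has $\ell(s)=1$, $\pi$ or $0$ according as $s$ is below, equal to or above $\pi-1/2$. With probability $\gamma$ it chooses the arm that minimises $\sum_{j,l}w_jD_n(j,l)^2$, and otherwise it randomises simply; see Han \etal \cite{han} for biased coins of this type. The setting of \cite{bartlett} is $\gamma=0$, and $m=1$ gives a stratified biased coin. When $\gamma>0$ we take $\pi$ rational, as it is for any ratio of whole numbers.

The proportion treated in stratum $z$ converges almost surely to some $\pi(z)\in(0,1)$, and
\begin{equation}
E[\{\pi(Z)-\pi\}f(Z)]=0\quad\text{for every additive }f.\label{balance}
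\end{equation}
These facts, and the four theorems below, are proved in the Supporting Information. Let $\bar E$ denote expectation when $A$ is drawn with probability $\pi(Z)$, independently of the other variables given $Z$. Under this law, let
\[
e=Y-\ub_0-\ub_AA-\ub_{\mathbf W}^T\mathbf W
\]
be the population least squares residual. Let $R$ be the corresponding residual of $A$ on $(1,\mathbf W)$, and put $IF=Re/\bar E(R^2)$. Finally, let $\tau$ be the first $n\ge1$ at which all the $D_n(j,l)$ are zero, with the convention that $\tau=1$ if $\gamma=0$.

The estimator $\anc$ is the coefficient of $A$ in the least squares fit of $Y$ on $(1,A,\mathbf W)$. Our first theorem gives its limiting distribution.

\begin{thm}
Under \eqref{rule}, $n^{1/2}(\anc-\ub_A)$ is asymptotically normal with mean zero and finite variance
\[
Var^*(\anc)=E\Big\{\Big(\sum_{i=1}^{\tau}IF_i\Big)^2\Big\}\Big/E(\tau).
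\]
\end{thm}

In terms of the sample residuals $\hat e_i$ and $\hat R_i$, the model based and sandwich variance estimators are
\[
\widehat{Var}_{mod}=\frac{\sum_i\hat e_i^2}{(n-k-2)\sum_i\hat R_i^2},\qquad
\widehat{Var}_{sand}=\frac{\sum_i\hat R_i^2\hat e_i^2}{(\sum_i\hat R_i^2)^2}.
\]

\begin{thm}
Under \eqref{rule}, $n\widehat{Var}_{mod}\xrightarrow{P}\bar E(e^2)/\bar E(R^2)$ and $n\widehat{Var}_{sand}\xrightarrow{P}\bar E(IF^2)$.
\end{thm}

When $\gamma=0$ we have $R=A-\pi$. Writing $v_a=Var\{Y(a)-\ub_{\mathbf W}^T\mathbf W\}$, the true variance is then $v_1/\pi+v_0/(1-\pi)$ and the model based limit is $v_1/(1-\pi)+v_0/\pi$. These are Bartlett's Theorems 1 and 2.

If $\pi(z)=\pi$ for all $z$, then $\bar E$ is expectation under simple randomisation, so $\ub_A=\Delta$. This happens when $\gamma=0$, and by \eqref{balance} when $m=1$. It also happens when $\pi=1/2$ and $\ell(-s)=1-\ell(s)$, because the arms are then interchangeable. We next consider designs for which
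\begin{equation}
\ell(-\infty)+\ell(\infty)\neq2\pi.\label{unequal}
\end{equation}
For the standard rule, and any other $\ell$ whose limits sum to one, this just says that $\pi\neq1/2$.

Some exceptions must be allowed, since equal prevalences give $\pi(z)=\pi$ by symmetry. Call $\Gamma\subset(0,1)$ \emph{isolated} if it has finitely many points in $(0,\gamma_0]$ for each $\gamma_0<1$. We say that a statement holds \emph{generically} if, for every $\gamma\in(0,1)$ outside an isolated set, it holds for all $p=(p_z)$ outside a closed set of Lebesgue measure zero. In particular, no sufficiently small positive $\gamma$ is exceptional. In parts (a) and (b) below, the law of $(\mathbf W,Y(0),Y(1))$ given $Z$ is held fixed as $p$ and $\gamma$ vary.

\begin{thm}
Suppose that $m\ge2$ and that \eqref{unequal} holds.
\begin{enumerate}
\item[(a)] Let $E(\mathbf W|Z)$ be additive, and put $h=\mu_1/\pi+\mu_0/(1-\pi)$. Then
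\begin{equation}
\ub_A-\Delta=E[\{\pi(Z)-\pi\}h(Z)].\label{bias}
\end{equation}
If $h$ is additive, $\anc$ is consistent for all $p$ and $\gamma$. Otherwise it is generically inconsistent, and for some $p$ the bias \eqref{bias} is of exact order $\gamma$ as $\gamma\to0$.
\item[(b)] Let $\mathbf W$ consist of the indicators of all strata but one. If $\Delta(z)$ is constant, $\anc$ is consistent for all $p$ and $\gamma$. Otherwise it is generically inconsistent.
\item[(c)] Generically, for every choice of $\mathbf W$ there are bounded potential outcomes for which $\anc$ is inconsistent.
\end{enumerate}
\end{thm}

Part (a) covers the usual analysis, in which $\mathbf W$ holds the main effects of the minimisation factors. With $\mathbf W$ empty it also covers the unadjusted difference in means. Suppose that treatment has no effect on any patient, and that the mean outcome contains any interaction between the factors. Generically, both estimators then converge to a non-zero constant. By Theorem 2 both standard errors tend to zero, so the type I error rate tends to one whichever is used.

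Taking $h$ to be the indicator of a stratum shows that generically $\pi(z)\neq\pi$ in \emph{every} stratum. The hypothesis mentioned in the Introduction therefore fails for these designs. The size of the bias is nevertheless limited. For $\gamma>0$, the variable $\pi+\{\pi(Z)-\pi\}/\gamma$ lies in $[0,1]$ and has mean $\pi$. By \eqref{balance} and the Cauchy--Schwarz inequality, the absolute value of \eqref{bias} is thus at most $\gamma\{\pi(1-\pi)\}^{1/2}$ times the root mean square distance from $h$ to the additive functions.

For a numerical illustration, take the standard rule with 2:1 allocation and two equally weighted binary factors. Let the strata $(1,1),(2,2),(1,2),(2,1)$ have prevalences proportional to $1,1,\epsilon,\epsilon^2$. We calculate in the Supporting Information that as $\epsilon\to0$ and $\gamma\to1$, the proportion treated in the last stratum tends to about $0.731$, a ratio of 2.7:1. For this design it follows that only finitely many $\gamma$ can be exceptional in part (a).

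Unequal ratios are also common in trials with $K>2$ arms. Let the targets be positive rationals $\pi_0,\dots,\pi_{K-1}$ summing to one, and let $D_n(j,l,a)=\sum_{i\le n}(1\{A_i=a\}-\pi_a)1\{Z_i^j=l\}$. With probability $\gamma$ we choose the arm that minimises
\[
\sum_{j,l,a}w_jD_n(j,l,a)^2/\pi_a,
\]
breaking ties in proportion to the $\pi_a$, and otherwise we randomise simply. For $K=2$ this is the standard rule. ANCOVA now regresses $Y$ on the arm indicators and $\mathbf W$.

\begin{thm}
Let $K\ge2$ and $m\ge2$. If all the $\pi_a$ are equal, the ANCOVA estimator of every difference between arms is consistent. Otherwise, let $a$ be an arm with the smallest target and $a'$ any arm with a larger target. If $E(\mathbf W|Z)$ and $\mu_a-\mu_{a'}$ are additive but $\mu_a$ is not, then the ANCOVA estimator of $E\{Y(a)-Y(a')\}$ is generically inconsistent.
\end{thm}

\section{Discussion}
Under simple randomisation, unequal allocation calls for a different standard error. Under minimisation with two or more factors no standard error is adequate, because a misspecified ANCOVA is generically centred on the wrong value. This is distinct from the variance inflation seen with 1:1 minimisation \cite{zhao}. It is also distinct from the variation of allocation probabilities with order of entry, which is known to affect re-randomisation tests \cite{proschan}.

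One remedy is to average the within-stratum differences in means, weighting by stratum size. Bugni \etal \cite{bugni} analysed this estimator for allocations that depend on the patients only through their strata, when the proportions treated converge to limits $\pi(z)\in(0,1)$. It is asymptotically normal about $\Delta$ with variance
\[
E\left[\frac{Var\{Y(1)|Z\}}{\pi(Z)}+\frac{Var\{Y(0)|Z\}}{1-\pi(Z)}\right]+Var\{\Delta(Z)\}.
\]
Theorem 3 shows that the observed proportions, and not $\pi$, should be substituted in this formula. If the conditional variances are positive constants, Jensen's inequality also shows that the variance is generically larger under unequal minimisation than under simple randomisation. Alternatively the design can be changed \cite{fang,zhang2026,tao}. For instance, one can minimise with equal allocation among artificial arms and then pool them \cite{kuznetsova}.

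Our results have some limits. We have not shown that the isolated set of exceptional $\gamma$ is empty, and a generic statement does not decide what happens at a given $p$. We have not treated the range measure of imbalance, or all rules for which \eqref{unequal} fails. Theorem 4 does not cover comparisons in which neither arm has the smallest target.

\section*{Supporting Information}
We treat both designs in one notation. Let $\bpi=(\pi_0,\dots,\pi_{K-1})$, which is $(1-\pi,\pi)$ for two arms. Give $\mathcal E=\{u\in\mathbb R^K:\sum_au_a=0\}$ the inner product $\langle u,u'\rangle=\sum_au_au'_a/\pi_a$. Gradients $\nabla$ and Laplacians $\nabla^2$ on $\mathcal E$ refer to this inner product. Let $\xi_a\in\mathcal E$ be the $a$th coordinate vector minus $\bpi$. Then
\begin{equation}
\langle u,\xi_a\rangle=u_a/\pi_a,\qquad \sum_a\pi_a\xi_a=0,\qquad \sum_a\pi_a\langle u,\xi_a\rangle^2=\|u\|^2.\label{iso}
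\end{equation}
Let $\phi_z$ be the Euclidean unit vector with entries $w_j^{1/2}1\{z^j=l\}$, so that the additive functions are the linear functions of $\phi_z$. Put $X_n=\sum_{i\le n}\xi_{A_i}\phi_{Z_i}^T$. For such a matrix $X$, let $\|X\|^2$ be the sum of the squared norms of its columns, and let $S_z=X\phi_z$.

In state $X$, the arm of a patient in stratum $z$ has distribution $\bpi+\gamma b(S_z)$, where $b:\mathcal E\to\mathcal E$ does not depend on $p$ or $\gamma$, and $\bpi+b$ is a probability vector. Under \eqref{rule}, $b_1(u)=\ell(u_1)-\pi$. In the $K$ arm design, $b(u)$ is a weighted average of the $\xi_a$ that minimise $2\langle u,\xi_a\rangle+\|\xi_a\|^2$. Define
\[
\rho(u)=\max_a\{-\alpha_a\langle u,\xi_a\rangle\},
\]
where $\alpha_a=1$ in the $K$ arm design, while $\alpha_1=\{\ell(-\infty)-\pi\}/(1-\pi)$ and $\alpha_0=\{\pi-\ell(\infty)\}/\pi$ under \eqref{rule}. The function $\rho$ is piecewise linear, and positive away from zero. In both designs
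\begin{gather}
\langle u,b(u)\rangle\le C-c\|u\|,\label{drift}\\
b(u_n/\gamma_n)\to-\nabla\rho(u)\quad\text{if $\gamma_n\downarrow0$, $u_n\to u$ and $\rho$ is differentiable at $u$.}\label{far}
\end{gather}
Throughout, $c$ and $C$ are positive constants that do not depend on $p$ or $\gamma$.

\begin{lem}
Let $0<\gamma<1$.
\begin{enumerate}
\item[(i)] $X_n$ is an irreducible Markov chain on a lattice. Its return time $\tau$ to zero has an exponential moment, and it has a stationary law $\nu$ with all moments finite.
\item[(ii)] Put $\bpi(z)=\bpi+\gamma E_\nu\{b(S_z)\}$. Among the first $\tau$ patients, the expected number in stratum $z$ and arm $a$ is $p_z\pi_a(z)E(\tau)$. Each $\bpi(z)$ is real analytic in $(p,\gamma)$, and
\begin{equation}
\sum_zp_z\{\bpi(z)-\bpi\}\phi_z^T=0.\label{balanceK}
\end{equation}
\item[(iii)] $\gamma E_\nu\|X\|\le C$.
\end{enumerate}
\end{lem}

\noindent\textit{Proof.} (i) Drift arguments of this kind go back to \cite{ma2015}. As $\bpi$ is rational, the steps $\xi_a\phi_z^T$ generate a discrete lattice. Each step has positive probability in every state. By the middle identity in \eqref{iso} its negative is a sum of steps, so the chain is irreducible.

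By \eqref{drift}, the expected change in $\|X\|^2$ is at most $C-c\gamma\sum_zp_z\|S_z\|$. The rows of $X$ lie in the span of the $\phi_z$, so $\sum_z\|S_z\|\ge c\|X\|$. By Jensen's inequality, the drift of $\|X\|$ is therefore negative and bounded away from zero outside a finite set. Its increments are bounded, so for small $\theta>0$ the function $e^{\theta\|X\|}$ contracts in expectation by a fixed factor outside that set. For an irreducible countable chain this gives exponential moments for return times, and $E_\nu(e^{\theta\|X\|})<\infty$ \cite[Chapters 14 and 15]{meyn}.

(ii) The expected number of visits to $x$ at times $0,\dots,\tau-1$ is $\nu(x)E(\tau)$, which gives the first statement. Taking expectations in $X_\tau=0$ gives \eqref{balanceK}.

Both $E(\tau)$ and $p_z\pi_a(z)E(\tau)$ are sums over finite sequences of strata and arms. Each term is a count, no larger than the length of the sequence, times a product of factors $p_{z'}\{\pi_{a'}+\gamma b_{a'}(S_{z'})\}$. At a given $(p,\gamma)$ these factors are bounded away from zero. Given $\delta>0$, their moduli therefore grow by a factor of at most $1+\delta$ on some complex neighbourhood of $(p,\gamma)$. Choose $\delta$ with $E\{\tau(1+\delta)^\tau\}<\infty$. The two series of polynomials then converge uniformly on that neighbourhood, and so are analytic.

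(iii) Choose strata $y_1,y_2,\dots$ in turn until their vectors span all the $\phi_z$, taking $y_j$ to be a most prevalent stratum whose vector lies outside $F_{j-1}=\mathrm{span}(\phi_{y_1},\dots,\phi_{y_{j-1}})$. Let $\Pi_j$ project onto the orthogonal complement of $F_{j-1}$. Under $\nu$ the expected change in $\|X\Pi_j\|^2$ is zero, so
\[
0\le\sum_{z:\,\phi_z\notin F_{j-1}}p_z\big\{2\gamma E_\nu\langle X\Pi_j\phi_z,b(S_z)\rangle+C\big\}.
\]
Here $\|X\Pi_j\phi_z-S_z\|\le C\sum_{i<j}\|S_{y_i}\|$, and every $p_z$ in the sum is at most $p_{y_j}$. Dividing by $p_{y_j}$ and using \eqref{drift} gives
\[
\gamma E_\nu\|S_{y_j}\|\le C\Big(1+\gamma\sum_{i<j}E_\nu\|S_{y_i}\|\Big).
\]
The result follows by induction, since $\|X\|\le C\sum_j\|S_{y_j}\|$. The constants are uniform because there are finitely many possible sequences $(y_j)$. \hfill$\Box$

\subsection*{Proof of Theorem 1}
Write $O_i=(Z_i,\mathbf W_i,A_i,Y_i)$. The returns of $X_n$ to zero cut this sequence into i.i.d.\ blocks. When $\gamma=0$ we take single patients as blocks. Given all the strata and allocations, $(\mathbf W_i,Y_i)$ has the law of $(\mathbf W,Y(a))$ given $Z=z$, evaluated at $(z,a)=(Z_i,A_i)$. Lemma 1 and the Cauchy--Schwarz inequality therefore give
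\[
E\sum_{i\le\tau}f(O_i)=E(\tau)\bar E(f),\qquad
E\Big\{\sum_{i\le\tau}|f(O_i)|\Big\}^2\le E(\tau^2)\max_{z,a}\bar E(f^2|Z=z,A=a).
\]
We apply the law of large numbers and central limit theorem for i.i.d.\ blocks \cite[Chapter VI]{asmussen}. If $\bar E|f|<\infty$, the sample mean of $f$ converges almost surely to $\bar E(f)$. If $\bar E(f)=0$ and $\bar E(f^2)<\infty$, then $n^{-1/2}\sum_{i\le n}f(O_i)$ is asymptotically normal with mean zero and variance $E\{\sum_{i\le\tau}f(O_i)\}^2/E(\tau)$. In particular the proportion treated in stratum $z$ converges to $\pi(z)=\pi_1(z)$, and \eqref{balance} follows from \eqref{balanceK}.

Let $\mathbf V=(1,A,\mathbf W^T)^T$. The matrix $J=\bar E(\mathbf V\mathbf V^T)$ is non-singular, because $0<\pi(z)<1$ and $Var(\mathbf W)$ is non-singular. Since $\bar E(\mathbf Ve)=0$,
\[
n^{1/2}(\hat\beta-\ub)=\Big(n^{-1}\sum_i\mathbf V_i\mathbf V_i^T\Big)^{-1}n^{-1/2}\sum_i\mathbf V_ie_i
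=n^{-1/2}\sum_iJ^{-1}\mathbf V_ie_i+o_P(1).
\]
By partitioned inversion, the entry of $J^{-1}\mathbf V$ corresponding to $A$ is $R/\bar E(R^2)$. Taking $f=IF$ completes the proof.

\subsection*{Proof of Theorem 2}
The coefficients of both regressions converge by the law of large numbers above. The regressors are bounded, so $\max_i|\hat e_i-e_i|$ and $\max_i|\hat R_i-R_i|$ tend to zero. As $R$ is bounded and $\bar E(e^2)<\infty$, the sample means of $\hat e^2$, $\hat R^2$ and $\hat R^2\hat e^2$ converge to $\bar E(e^2)$, $\bar E(R^2)$ and $\bar E(R^2e^2)$. Both limits follow.

\subsection*{Proof of Theorem 3}
We have no formula for $\nu$, but by analyticity it is enough to detect the bias in one limiting regime. We let $\gamma\to0$ while giving four strata widely separated arrival rates, in the manner of classical stochastic averaging \cite{kurtz}. The limit depends analytically on a proportion $\lambda$. We show that it is not identically zero by continuing it to negative $\lambda$.

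A \emph{rectangle} consists of four strata $z_1,\dots,z_4$ that agree on all but two factors, and on those two have levels $(l_1,l_2)$, $(l_1',l_2')$, $(l_1,l_2')$, $(l_1',l_2)$, with $l_1\ne l_1'$ and $l_2\ne l_2'$. Then $\phi_{z_1}+\phi_{z_2}=\phi_{z_3}+\phi_{z_4}$, and any three of these vectors are linearly independent. Let $\chi(z)$ be $-1$ at $z_1$ and $z_2$, $+1$ at $z_3$ and $z_4$, and zero elsewhere. If $\sum_z\chi(z)f(z)=0$ for every rectangle, then the effect on $f$ of changing one factor does not depend on the others, so $f$ is additive.

Given a rectangle and $0<\lambda<1$, let $p^\epsilon$ be the prevalence vector proportional to
\[
1,\quad\epsilon,\quad\lambda\epsilon^2,\quad(1-\lambda)\epsilon^2\quad\text{at } z_1,z_2,z_3,z_4,\qquad \epsilon^3\quad\text{elsewhere}.
\]

\begin{lem}
There is a vector $G(\lambda)\in\mathcal E$ such that, for $p=p^\epsilon$ and every $z$,
\begin{equation}
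\frac{p_z\{\bpi(z)-\bpi\}}{\gamma\epsilon^2}\longrightarrow\chi(z)\,\lambda G(\lambda)\qquad\text{as }(\epsilon,\gamma)\to(0,0).\label{limit}
\end{equation}
For all but countably many $\lambda$, the following hold. Under \eqref{rule} and \eqref{unequal}, $G(\lambda)\neq0$. In the $K$ arm design, with $a$ and $a'$ as in Theorem 4, $G_a(\lambda)/\pi_a\neq G_{a'}(\lambda)/\pi_{a'}$.
\end{lem}

\noindent\textit{Proof.} We use the following fact \cite[Chapters 1 and 4]{bogachev}. If $g$ is a bounded Borel vector field on a Euclidean space, then at most one probability measure $\omega$ satisfies
\begin{equation}
\int\big(\tfrac12\nabla^2f+\langle g,\nabla f\rangle\big)\,d\omega=0\quad\text{for all }f\in C_c^\infty,\label{fp}
\end{equation}
and any such measure has a Lebesgue density. If $g=-\nabla H$ almost everywhere, with $H$ Lipschitz and $e^{-2H}$ integrable, integration by parts shows that this density is proportional to $e^{-2H}$.

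\medskip
\textit{Step 1: limiting equations.} Let $r_1,r_2,r_3$ be the Gram--Schmidt orthonormalisation of $\phi_{z_1},\phi_{z_2},\phi_{z_3}$, and let $\kappa_j=\phi_{z_j}^Tr_j>0$. Then $\kappa_1=1$ and $\phi_{z_4}^Tr_3=-\kappa_3$. Let $X$ have law $\nu$. By Lemma 1(iii), every sequence $(\epsilon,\gamma)\to(0,0)$ has a subsequence along which
\[
\big(\gamma Xr_1,\gamma Xr_2,\gamma Xr_3,b(S_{z_1}),\dots,b(S_{z_4})\big)
\]
converges in distribution, to $(U_1,U_2,U_3,B_1,\dots,B_4)$ say. The $U_j$ are integrable by Fatou's lemma. The limits of $\gamma S_{z_1},\dots,\gamma S_{z_4}$ have the form
\[
L_1=U_1,\qquad L_2=\eta_2+\kappa_2U_2,\qquad L_3=\eta_3+\kappa_3U_3,\qquad L_4=\eta_4-\kappa_3U_3.
\]
Here $\eta_2$ is a fixed multiple of $U_1$, and $\eta_3,\eta_4$ are fixed linear combinations of $U_1$ and $U_2$, in which $U_1$ has a positive coefficient. By \eqref{far} and Skorokhod's representation, $B_i=-\nabla\rho(L_i)$ almost surely on the event that $\rho$ is differentiable at $L_i$.

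Let $f$ be a smooth, compactly supported function of $(\gamma Xr_j,\dots,\gamma Xr_3)$. A patient in stratum $z$ adds $\gamma t_{zi}\xi_A$ to $\gamma Xr_i$, where $t_{zi}=\phi_z^Tr_i$. Given $X$ and $z$, the vector $\xi_A$ has mean $\gamma b(S_z)$, and by \eqref{iso} its second moment operator is the identity plus $O(\gamma)$. By Taylor's theorem, the conditional expected change in $f$ is
\[
\gamma^2\Big\{\sum_{i\ge j}t_{zi}\langle b(S_z),\nabla_if\rangle+\frac12\sum_{i,i'\ge j}t_{zi}t_{zi'}\langle\nabla_i,\nabla_{i'}\rangle f\Big\}+O(\gamma^3),
\]
uniformly in $X$, where $\nabla_i$ acts on $\gamma Xr_i$. This is $O(\gamma^2)$ for every $z$, and the change is exactly zero for $z=z_i$ with $i<j$. Its average over $X$ and $z$ is zero by stationarity. We divide that average by $\gamma^2\epsilon^{j-1}$ and pass to the limit. Only $z_j$ contributes when $j=1,2$, and only $z_3$ and $z_4$ when $j=3$. As $t_{z_ji}=0$ for $i>j$, we obtain
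\begin{equation}
E\big\{\tfrac12\nabla_j^2f(U_j,\dots,U_3)+\kappa_j^{-1}\langle\tilde B_j,\nabla_jf(U_j,\dots,U_3)\rangle\big\}=0,\qquad j=1,2,3,\label{eqs}
\end{equation}
where $\tilde B_1=B_1$, $\tilde B_2=B_2$ and $\tilde B_3=\lambda B_3-(1-\lambda)B_4$.

\medskip
\textit{Step 2: solution of the equations.} In \eqref{eqs}, take $f$ to be a function of $U_j$ times a function of the later variables, with the first factor running through a countable family dense in $C_c^\infty$ for the $C^2$ norm. It follows that, almost surely, the conditional law of $U_j$ given the later variables satisfies \eqref{fp} with $g=\kappa_j^{-1}E(\tilde B_j|U_j,\dots,U_3)$. Each of these conditional laws thus has a density. Hence $(U_1,U_2,U_3)$ has a joint density, and $B_i=-\nabla\rho(L_i)$ almost surely for every $i$.

For $j=1$ we now have $g=-\nabla\rho$. So $U_1$ has density proportional to $e^{-2\rho}$ and is independent of $(U_2,U_3)$. For $j=2$ it follows that $g=-\nabla H$ with $H(u)=\kappa_2^{-2}E\rho(\eta_2+\kappa_2u)$. So $U_2$ has density proportional to $e^{-2H}$ and is independent of $U_3$. In particular, the laws of $\eta_3$ and $\eta_4$ depend neither on $\lambda$ nor on the subsequence. Finally, the case $j=3$ shows that $U_3$ has density proportional to $e^{-2H_\lambda}$, where
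\[
H_\lambda(u)=\kappa_3^{-2}\big\{\lambda E\rho(\eta_3+\kappa_3u)+(1-\lambda)E\rho(\eta_4-\kappa_3u)\big\}.
\]
With $\bar b(u)=-E\nabla\rho(\eta_3+\kappa_3u)$, we conclude that $E(B_3)$ equals
\begin{equation}
G(\lambda)=\frac{\int\bar b(u)e^{-2H_\lambda(u)}\,du}{\int e^{-2H_\lambda(u)}\,du}.\label{G}
\end{equation}
This value is the same for every subsequence, so $\{\bpi(z_3)-\bpi\}/\gamma\to G(\lambda)$. That proves \eqref{limit} at $z_3$.

Write $d_z=p_z\{\bpi(z)-\bpi\}$. Outside the rectangle $d_z=O(\gamma\epsilon^3)$, so \eqref{balanceK} gives
\[
(d_{z_1}+d_{z_3})\phi_{z_1}^T+(d_{z_2}+d_{z_3})\phi_{z_2}^T+(d_{z_4}-d_{z_3})\phi_{z_4}^T=O(\gamma\epsilon^3).
\]
Linear independence yields \eqref{limit} for every $z$.

\medskip
\textit{Step 3: continuation in $\lambda$.} Let $M=\max_{u\neq0}\rho(u)/\rho(-u)$, and let $\mathcal R$ be the set on which the maximum is attained.

Under \eqref{rule}, $\mathcal E$ is a line, and the absolute slopes of $\rho$ on its two halves are proportional to $\ell(-\infty)-\pi$ and $\pi-\ell(\infty)$. Hence \eqref{unequal} implies that $M>1$ and that $\mathcal R$ is a single ray.

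In the $K$ arm design, $\rho(-u)=\max_a u_a/\pi_a$. Since $\sum_au_a=0$, for every arm $a$ we have
\[
-u_a\le(1-\pi_a)\rho(-u),
\]
with equality for $u\neq0$ exactly when $u$ is a positive multiple of $-\xi_a$. Let $\mathcal M$ be the set of arms with the smallest target $\pi_{\min}$. Then $M=(1-\pi_{\min})/\pi_{\min}$, which exceeds one when the targets are unequal. The set $\mathcal R$ consists of the rays through $-\xi_a$ for $a\in\mathcal M$. On a cone around the ray through $-\xi_a$, the function $\rho$ is linear and $-\nabla\rho=\xi_a$.

In either design, put $Q_\lambda(u)=\lambda\rho(u)+(1-\lambda)\rho(-u)$ and $\lambda^*=-1/(M-1)$. Then
\[
Q_{\lambda^*}(u)=\{M\rho(-u)-\rho(u)\}/(M-1)\ge0,
\]
with equality exactly on $\mathcal R\cup\{0\}$. For $\lambda^*<\lambda<1$, the function $Q_\lambda$ is a strict convex combination of $Q_{\lambda^*}$ and $\rho$. It is therefore bounded below by a positive multiple of $\|u\|$, locally uniformly in $\lambda$. As $\rho$ is Lipschitz and $\eta_3,\eta_4$ are integrable,
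\[
|H_\lambda(u)-Q_\lambda(u)/\kappa_3|\le C\qquad(u\in\mathcal E,\ \lambda^*\le\lambda\le1).
\]
Since $H_\lambda$ is affine in $\lambda$, formula \eqref{G} defines a real analytic function on the whole interval $(\lambda^*,1)$.

Now let $\lambda\downarrow\lambda^*$. The function $Q_{\lambda^*}$ is bounded on the set of points within distance one of $\mathcal R$, and that set has infinite volume. By Fatou's lemma the denominator of \eqref{G} tends to infinity. The contribution of any bounded set to this integral stays bounded. So does the contribution from outside any open cones around the rays of $\mathcal R$, because there $Q_\lambda(u)/\|u\|$ is bounded away from zero uniformly in $\lambda\in[\lambda^*,1]$. The normalised mass therefore escapes to infinity within these cones. On a narrow enough cone, $\bar b(u)$ tends to the constant value of $-\nabla\rho$ as $\|u\|\to\infty$, by bounded convergence.

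Under \eqref{rule} there is one ray, so $G(\lambda)$ tends to a non-zero vector. In the $K$ arm design, $\rho$, the laws of $U_1$ and $U_2$, and hence $H_\lambda$, are invariant under permutations of $\mathcal M$. The rays thus receive equal mass, and $G(\lambda)$ tends to the average of the $\xi_a$ over $\mathcal M$. For $a\in\mathcal M$ and $a'\notin\mathcal M$ this gives
\[
\frac{G_a(\lambda)}{\pi_a}-\frac{G_{a'}(\lambda)}{\pi_{a'}}\longrightarrow\frac{1}{|\mathcal M|\,\pi_{\min}}\neq0.
\]
In each case the function of interest is analytic and not identically zero on $(\lambda^*,1)$, so it has at most countably many zeros in $(0,1)$. \hfill$\Box$

\medskip
We shall use the following consequence of analyticity. Suppose that $N(p,\gamma)$ is real analytic, and that for some $p^0$ we have $N(p^0,\gamma)\neq0$ for all small $\gamma>0$. The zeros of $N(p^0,\cdot)$ then form an isolated set. For any other $\gamma$, the function $N(\cdot,\gamma)$ is analytic and not identically zero on the open simplex, so its zero set is closed and has measure zero. Thus $N\neq0$ generically.

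\medskip
\textit{Part (a).} By \eqref{balance}, $\bar E(A)=\pi$ and $\bar E\{(A-\pi)\mathbf W\}=0$. Hence $R=A-\pi$ and
\[
\ub_A=\frac{\bar E\{(A-\pi)Y\}}{\pi(1-\pi)}=\frac{E\{\pi(Z)\mu_1(Z)\}}{\pi}-\frac{E[\{1-\pi(Z)\}\mu_0(Z)]}{1-\pi}.
\]
This is \eqref{bias}, which vanishes for additive $h$ by \eqref{balance}. Otherwise, choose a rectangle with $\sum_z\chi(z)h(z)\neq0$, and $\lambda$ with $G(\lambda)\neq0$. As $G_0=-G_1$, we have $G_1(\lambda)\neq0$. By \eqref{limit},
\[
(\ub_A-\Delta)/(\gamma\epsilon^2)\longrightarrow\lambda G_1(\lambda)\sum_z\chi(z)h(z)\neq0.
\]
The limit is joint in $(\epsilon,\gamma)$. We can therefore fix a small $\epsilon$ for which the bias at $p^\epsilon$ is of exact order $\gamma$ as $\gamma\to0$. The bias is analytic by Lemma 1, so it is generically non-zero.

\medskip
\textit{Part (b).} Now $R=A-\pi(Z)$, so $\ub_A-\Delta=N/\bar E(R^2)$, where
\begin{align*}
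N&=E[\pi(Z)\{1-\pi(Z)\}\{\Delta(Z)-\Delta\}]\\
&=(1-2\pi)E[\{\pi(Z)-\pi\}\Delta(Z)]-E[\{\pi(Z)-\pi\}^2\{\Delta(Z)-\Delta\}].
\end{align*}
This is analytic, and it vanishes if $\Delta(z)$ is constant. Suppose that $\Delta(z)$ is not constant.

If $(1-2\pi)\Delta(z)$ is not additive, the argument for (a) gives a $p$ at which the first term of $N$ is of exact order $\gamma$. The second term is $O(\gamma^2)$, so $N\ne0$ for small $\gamma$.

If $(1-2\pi)\Delta(z)$ is additive, the first term is zero. Choose strata $z_1$ and $z_3$ that differ in one factor and have $\Delta(z_1)\neq\Delta(z_3)$, and complete them to a rectangle. Under $p^\epsilon$ we have $\Delta\to\Delta(z_1)$. By \eqref{limit}, strata $z_1$ and $z_2$ contribute $O(\gamma^2\epsilon^3)$ to $N$. So do the strata outside the rectangle, since $|\pi(z)-\pi|\le\gamma$. Therefore
\[
\frac{N}{\gamma^2\epsilon^2}\longrightarrow-\lambda^2G_1(\lambda)^2\left\{\frac{\Delta(z_3)-\Delta(z_1)}{\lambda}+\frac{\Delta(z_4)-\Delta(z_1)}{1-\lambda}\right\}.
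\]
The expression in braces vanishes for at most one $\lambda$, so we can choose $\lambda$ to make the limit non-zero. Fixing a small $\epsilon$ again gives $N\neq0$ for all small $\gamma$. In both cases $N\neq0$ generically.

\medskip
\textit{Part (c).} Applying (b) with any one non-constant $\Delta(z)$ shows that generically $\pi(z)\{1-\pi(z)\}$ is not constant in $z$. Fix such a pair $(p,\gamma)$ and any $\mathbf W$. Let $L=A-R$, which is an affine function of $\mathbf W$. Then
\[
\ub_A\,\bar E(R^2)=\bar E(RY)=E[\pi(Z)(1-L)Y(1)-\{1-\pi(Z)\}L\,Y(0)].
\]
If $\ub_A=\Delta$ whenever $Y(0)$ and $Y(1)$ are bounded functions of $(Z,\mathbf W)$, then almost surely
\[
\pi(Z)(1-L)=\{1-\pi(Z)\}L=\bar E(R^2).
\]
The first equality gives $L=\pi(Z)$. The second then makes $\pi(Z)\{1-\pi(Z)\}$ constant, which is a contradiction.

\subsection*{Proof of Theorem 4}
The law of large numbers in the proof of Theorem 1 holds for $K$ arms, with $A$ drawn from $\bpi(Z)$ under $\bar E$. The ANCOVA coefficients thus converge to the population coefficients under that law.

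If the targets are equal, the design is invariant under relabelling of the arms, so $\bpi(z)=\bpi$. Under $\bar E$ the arm is then independent of $\mathbf W$ and the potential outcomes, which gives consistency.

For unequal targets and additive $E(\mathbf W|Z)$, equation \eqref{balanceK} shows that under $\bar E$ the arm indicators have mean $\bpi$ and are uncorrelated with $\mathbf W$. The estimator therefore converges to $\bar E(Y|A=a)-\bar E(Y|A=a')$. Since $\mu_a-\mu_{a'}$ is additive, \eqref{balanceK} shows that its bias is
\[
\sum_zp_z\left\{\frac{\pi_a(z)-\pi_a}{\pi_a}-\frac{\pi_{a'}(z)-\pi_{a'}}{\pi_{a'}}\right\}\mu_a(z).
\]
At $p=p^\epsilon$, this divided by $\gamma\epsilon^2$ tends to
\[
\lambda\{G_a(\lambda)/\pi_a-G_{a'}(\lambda)/\pi_{a'}\}\sum_z\chi(z)\mu_a(z).
\]
By Lemma 2 the limit is non-zero for a suitable rectangle and $\lambda$. Generic inconsistency follows as in Theorem 3(a).

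\subsection*{Calculation for the 2:1 example}
Label the strata $z_1,\dots,z_4$ in the order given in Section 2. Let $T_i=6s-1$, where $s$ is the score that a new patient in stratum $z_i$ would have. When $\gamma=1$, that patient is treated with probability $1$, $2/3$ or $0$ according as $T_i$ is negative, zero or positive. Treatment adds $2$ to $T_i$, and $1$ to the values for the two strata that share a level with $z_i$. Control subtracts $4$ and $2$ respectively.

Put $U=(T_3-T_4)/2$ and $\eta=(T_1+T_2)/2$, so that $T_3=\eta+U$ and $T_4=\eta-U$. Patients in $z_1$ and $z_2$ leave $U$ unchanged, and $T_1\equiv T_2\equiv U+1$ modulo 2 at all times.

By Lemma 1(iii) the stationary laws are tight as $(\epsilon,\gamma)\to(0,1)$. Any limit is invariant for the chain with $\gamma=1$ in which only $z_1$ and $z_2$ arrive. For each value of $U$ this chain has a unique invariant law, under which $T_1$ and $T_2$ are independent. For even $U$ each is uniform on $\{-3,-1,1\}$. For odd $U$ each takes the values $-4,-2,0,2$ with probabilities $1/9,3/9,3/9,2/9$.

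Let $q(u)=P(\eta+u<0|U=u)+\frac23P(\eta+u=0|U=u)$. Applying stationarity to bounded functions of $U$ and dividing by $p_{z_3}$ shows that the limiting law of $U$ is invariant for the chain that moves from $u$ to $u+1$ with probability $q(u)$, and to $u-2$ otherwise. This chain has a single closed class, with the following values; the last row is rounded.
\[
\begin{array}{c|cccccccc}
u&-3&-2&-1&0&1&2&3&4\\ \hline
q(u)&1&1&73/81&22/27&110/243&7/27&5/81&0\\
P(U=u)&.0212&.0733&.2146&.2814&.2581&.1188&.0308&.0019
\end{array}
\]
As $u$ and $-u$ have the same parity, $\pi(z_4)\to E\{q(-U)\}\approx0.731$.

With two binary factors, \eqref{balance} makes $p_z\{\pi(z)-\pi\}$ proportional to $\chi(z)$. For a fixed small $\epsilon$ and all $\gamma$ near one, the bias \eqref{bias} is therefore non-zero for every non-additive $h$. The exceptional values of $\gamma$ in Theorem 3(a) thus cannot accumulate at one, and so are finite in number.

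\end{document}
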